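# Every Trade Counts: The Minimax Rate for High Frequency PCA of Pervasive Factors Under Noise and Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the integrated leading eigenvalues of a large, time-varying covariance matrix can be estimated from transaction data. There are $d$ stocks, each observed with independent noise at exogenous Poisson times of known intensity of order $n$. Prices are continuous and have a known number of pervasive factors with separated eigenvalues. The loadings are unknown and may be as rough as Brownian motion. They may depend on the factors, but not on the idiosyncratic shocks. Drifts and noise variances satisfy only moment bounds. For eigenvalues divided by $d$, the minimax rate is

$$(nd)^{-1/4}+(n^2d)^{-1/5},$$

for all $n\ge1$ and all $d$ above a constant. Thus, as long as $d\le n^3$, the rate is what it would be if every trade in the market were a noisy observation of the factor itself. Consistent estimation remains possible with a bounded expected number of trades per stock. When $d\to\infty$ and $d=o(n^3)$, for Itô loadings and under further regularity and convergence conditions, we prove a central limit theorem at rate $(nd)^{1/4}$, with an observed standard error.

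**Keywords:** Asynchronous sampling; Factor model; High dimensionality; Microstructure noise; Minimax rate; Principal component analysis

## 1. Introduction

A bond that changes hands twice a month says almost nothing about its own volatility. A hundred thousand such bonds produce a trade every few seconds. Are these high frequency data?

We show that for principal component analysis (PCA) they are. The same mechanism helps with liquid stocks. Every trade carries some information about the common factors, and this information can be pooled even though the weights needed to pool it are unknown and keep moving.

Our starting point is Chen, Mykland, and Zhang (2020), henceforth CMZ. They name five obstacles to high frequency PCA: noise, asynchronicity, edge effects, the passage from a moving covariance matrix to its eigenvalues, and high dimension. Their central limit theorem (CLT) handles the first four, with $d$ fixed. For growing $d$ they give error bounds. This leaves open whether inference is possible when all five are present, and how much precision the data contain.

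We answer both questions for the leading eigenvalues, in the model of Section 2. The minimax rate has two regimes, which meet at $d=n^3$ (Theorems 1 and 2). Below this boundary it depends only on the total number of trades, and there is a feasible CLT (Theorem 3). Above it, the limit is set by movements in the loadings that are too brief to detect.

### 1.1. High Frequency PCA

Aït-Sahalia and Xiu (2019) introduced integrated eigenvalues for noise-free data in fixed dimension. CMZ admitted noise and asynchronous times. R. Y. Chen (2024) reached the optimal fixed-dimensional rate $n^{-1/4}$ with synchronous noisy data. Benvenuti, Christensen, and Veliyev (2025) also study realized PCA under noise.

For growing $d$, Aït-Sahalia and Xiu (2017) and Dai, Lu, and Xiu (2019) apply PCA to the integrated covariance matrix. Kong (2018) uses local PCA to estimate the systematic volatility of individual stocks. Liu et al. (2025) study the bulk spectrum of the spot covariance matrix from synchronous noise-free data.

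With noise, asynchronicity and moving loadings together, the benchmark is Theorem 4 of CMZ. By Weyl's inequality it gives normalized spot eigenvalues with error at best $n^{-1/8}(\log d)^{1/2}$. For $d\le n^3$ we obtain $(nd)^{-1/8}$ for spot eigenvalues and $(nd)^{-1/4}$ for their integrals.

### 1.2. Pooling Across Stocks

The closest precursor is Bibinger et al. (2014). In fixed dimension, they show that correlation lowers the efficiency bound for volatility estimation, from $8$ to $8/\sqrt d$ for $d$ perfectly correlated standardized assets. This suggests the rate $(nd)^{-1/4}$.

Their limit theory does not say whether this rate survives when $d$ grows. There are then $d$ moving loadings per factor to learn. Once $d\gg n$, a typical stock does not trade at all during the relevant time scale $(nd)^{-1/2}$. We know of no earlier result that attains the rate in growing dimension, or that finds where it fails.

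Our estimator combines several established ideas:

- pre-averaging (Jacod et al. 2009), with sine weights as in Bibinger et al. (2014);
- products of distinct observations, pooled as in sparse functional data analysis (Yao, Müller, and Wang 2005; Hall, Müller, and Wang 2006);
- regression on diversified portfolios (Fan and Liao 2022);
- the two-sided Rayleigh quotient (Parlett 1974), with sample splitting as in Bickel and Ritov (1988) and Yata and Aoshima (2010);
- telescoping over resolutions (Giles 2008; compare Robins et al. 2008);
- the jackknife (Li, Liu, and Xiu 2019), and standard errors from differences of neighboring estimates (Mykland and Zhang 2017; CMZ).

The main new device is a ladder that pairs time scales in opposite order. Eigenvectors learned on short windows are applied to long returns, and eigenvectors learned on long windows are applied to short returns. The construction behind the lower bound $(n^2d)^{-1/5}$ also appears to be new.

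### 1.3. Scope

Our assumptions on sampling times and noise are narrower than those of CMZ, and we exclude feedback from idiosyncratic shocks to the coefficients. Our assumptions on the time regularity of the loadings and drift are weaker.

For the subclass of Itô loadings, our bounds match when $d\le n^3$. When $d\gg n^3$ they leave a gap for that subclass (Remark 2). The article is theoretical and reports no simulations or empirical work.

### 1.4. Organization and Notation

Section 2 gives the model, Section 3 the estimator, and Section 4 the theorems. The proofs are in Appendices A–E.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$. Also $\operatorname{sym}A=(A+A^\top)/2$. Throughout,

$$N=nd,\qquad r=\max\{(nd)^{-1/4},\,(n^2d)^{-1/5}\}.$$

The case $d\le n^3$ is called *dense*, and then $r=N^{-1/4}\ge1/n$. The case $d>n^3$ is called *sparse*, and then $r=(n^2d)^{-1/5}<1/n$.

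## 2. Basic Setup

### 2.1. The Model

Data are observed on $[-1,1]$ and the target concerns $[0,1]$. The estimator uses only a vanishing stretch before time zero. The log prices follow

$$dX_t=\mu_t\,dt+B_t\,dF_t+s_t^{1/2}\,dW_t,\qquad c_t=B_tB_t^\top+s_t.$$

Here $F$ is a $q$-dimensional Brownian motion for a filtration $(\mathcal G_t)$, and $W$ is a $d$-dimensional Brownian motion. Stock $i$ trades at the times $t^i_k$ of a Poisson process with known intensity $n_i$. We observe these times and

$$Y^i_k=X^i_{t^i_k}+\omega^i_{t^i_k}\varepsilon^i_k .$$

For each $i$, the $\varepsilon^i_k$ are iid marks with mean zero and variance one.

The processes $\mu,B,s,\omega$ are progressively measurable for $(\mathcal G_t)$, and $X_{-1}$ is $\mathcal G_{-1}$-measurable. The σ-field $\mathcal G=\mathcal G_1$, the process $W$, and the $d$ marked Poisson processes are independent. Leverage through the factors is therefore allowed.

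Fix $q$ and constants $K\ge1$ and $(K_p)_{p\ge2}$.

**Assumption 1 (Pervasive factors and comparable liquidity).** For all $t$, the eigenvalues of $B_t^\top B_t/d$ lie in $[1/K,K]$ and differ from each other by at least $1/K$. Moreover, $\|s_t\|\le K$ and $n/K\le n_i\le Kn$.

**Assumption 2 (Moments).** For all $p\ge2$, the entries of $X_{-1}$, $\mu_t$ and $B_t$, and the variables $\sup_t|\omega^i_t|$ and $\varepsilon^i_k$, have $L^p$ norm at most $K_p$. Also,

$$\|B^{ik}_t-B^{ik}_{t'}\|_p\le K_p|t-t'|^{1/2},\qquad d^{-1/2}\|s_t-s_{t'}\|_p\le K_p|t-t'|^{1/2}.\tag{1}$$

Condition (1) covers Itô loadings whose coefficients have bounded moments, and banded matrices $s_t$ with such entries. Let $\mathcal P_{n,d}$ be the class of models satisfying Assumptions 1 and 2.

Fix $j\le q$. Let $\lambda_t$ be the $j$th largest eigenvalue of $C_t=c_t/d$, and let $v_t$ be a corresponding unit eigenvector. The target is

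$$\Lambda=\int_0^1\lambda_t\,dt .$$

Since $\Lambda$ is of order one, our rates are also relative errors for the unnormalized eigenvalue.

### 2.2. A Local Covariance Matrix

Let $g(x)=\cos(\pi x/2)1\{|x|\le1\}$, so that $\sum_{a\in\mathbb Z}g(x-a)^2=1$. Take a window $J$ with center $t_J$ and half-length $H$, and a scale $\ell\le H$. Put

$$w_J(t)=g\Big(\frac{t-t_J}H\Big)^2,\qquad \phi_a(t)=g\Big(\frac{t-t_J}H\Big)\,g\Big(\frac t\ell-a\Big).$$

Then $\sum_a\phi_a^2=w_J$. Given reference prices $\kappa^i$, specified below, define return vectors $y_a$ by

$$y_a^i=-\frac1{n_i\sqrt{d\ell}}\sum_k\phi_a'(t_k^i)\,(Y_k^i-\kappa^i).\tag{2}$$

An empty sum is zero, so no synchronization is needed. Let $D_a$ be the diagonal matrix whose $i$th entry is the sum of the squares of the terms that make up $y^i_a$. Set

$$\hat C(J,\ell)=\frac\ell H\sum_a\big(y_ay_a^\top-D_a\big),\qquad \bar C(J)=\frac1H\int w_J(t)\,C_t\,dt .$$

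The matrix $\hat C$ uses only products of distinct trades. It may be far from $\bar C$ in norm, but suitable bilinear forms in it are accurate.

## 3. The Estimator

### 3.1. Selection of Time Scales

Fix $\theta>0$ and a large integer $k_0$. Choose any $\rho\in[\rho_0,1]$, where

$$\rho_0=\min\{1,\,(1/d+d/n^3)^{1/24}\}.$$

Let $\delta=\theta r^2$, and let $h=8^{l_*}\delta$, where $l_*$ is the integer for which $\rho r/8<h\le\rho r$. For $0\le l\le l_*$, define

$$L=\min(r,1/n)^{1/4},\qquad \ell_l=8^{-l}h,\qquad H_l=\min(4^lh,L).$$

Finally, put $\ell(H)=\min(H/k_0,\,n^{-1/2})$.

### 3.2. Pilot Estimates of the Factor Space

The following is done for each $\tau=mh\in[0,1-8h]$, with $m$ an integer. Let $\kappa^i$ be the average observed price of stock $i$ on $[\tau-5L,\tau-4L]$, or zero if it did not trade there.

We first form a $d\times q$ *anchor* $U$ from the window $J_0=[\tau-4L,\tau-2L]$, at scale $L^2$.

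- In the dense case, $U$ consists of the $q$ leading orthonormal eigenvectors of $\hat C(J_0,L^2)$.
- In the sparse case, let $\mathbf Y$ have columns $\sqrt L\,y_a$. Let $\Gamma$ be $\mathbf Y^\top\mathbf Y$ with the entries $|a-a'|\le1$ set to zero. Then $U=\mathbf Y\mathbf O$, where $\mathbf O$ consists of the $q$ leading orthonormal eigenvectors of $\Gamma$.

For a window $J$ of half-length $H$, regress the stocks on the anchor portfolios:

$$\tilde\beta(J)=\hat CU\,(U^\top\hat CU)^{-1},\qquad \hat C=\hat C(J,\ell(H)).$$

Use zero if the inverse does not exist. Let $J_k=[\tau+2(k-1)h,\ \tau+2kh]$ for $k=1,\dots,4$. The *pilots* are

$$\tilde\beta_1=\tilde\beta(J_1),\qquad\tilde\beta_2=\tilde\beta(J_2),\qquad\tilde\beta_{(l)}=\tilde\beta([\tau-2H_l,\tau]),\quad 1\le l\le l_*.$$

### 3.3. The Bias Corrected Estimator

Put $G=\operatorname{sym}(\tilde\beta_1^\top\tilde\beta_2)$. For $k=3,4$, put

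$$M_k=\operatorname{sym}\{\tilde\beta_1^\top\hat C(J_k,h)\tilde\beta_2\}+\sum_{l=1}^{l_*}\tilde\beta_{(l)}^\top\{\hat C(J_k,\ell_l)-\hat C(J_k,\ell_{l-1})\}\tilde\beta_{(l)}.\tag{3}$$

The first term uses pilots that are recent but noisy, so it needs long returns. The sum refines the returns from scale $h$ to scale $\delta$, using progressively older and less noisy pilots.

Let $f(M,G)$ be the $j$th largest root of $\det(M-\lambda G)=0$, truncated to $[0,2K]$. Set $f=0$ if $G$ is not positive definite. Define

$$\hat\lambda_m=2f\Big(\frac{M_3+M_4}2,G\Big)-\frac{f(M_3,G)+f(M_4,G)}2,\qquad \hat\Lambda=h\sum_m\hat\lambda_m,$$

$$\widehat{\mathrm{AVAR}}=\frac23h^2\sum_m\{f(M_3,G)-f(M_4,G)\}^2 .$$

## 4. Rates of Convergence and Central Limit Theory

### 4.1. The Minimax Rate

**Theorem 1 (Upper bound).** There is a choice of $k_0$ depending only on $q$, and there are constants $d_0,\bar K$ depending only on $q,K,(K_p),\theta$, with the following property. For all $n\ge1$, $d\ge d_0$ and $\rho\in[\rho_0,1]$, and every model in $\mathcal P_{n,d}$,

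$$\|\hat\Lambda-\Lambda\|_2\le\bar K\,r,\qquad \max_m\|\hat\lambda_m-\lambda_{mh}\|_2\le\bar K\sqrt{r/\rho}.$$

*Proof.* See Appendices A–C. □

**Theorem 2 (Lower bound).** Suppose $K$ is large enough, depending on $q$, and $K_p\ge Kp$. There are $\underline K>0$ and $d_0$ such that, for all $n\ge1$ and $d\ge d_0$,

$$\inf_{\tilde\Lambda}\ \sup_{P\in\mathcal P_{n,d}}P\big(|\tilde\Lambda-\Lambda|\ge\underline K\,r\big)\ge\frac14,$$

where the infimum is over all estimators. If the loadings are further required to be absolutely continuous, with derivatives bounded by $K_p$ in $L^p$, the bound holds with $r$ replaced by $\max\{(nd)^{-1/4},(n^2d)^{-2/9}\}$.

*Proof.* See Appendix D. □

**Remark 1 (Special cases).** Bounded $d$ gives the classical rate $n^{-1/4}$. For $d\asymp n$ the rate is $n^{-1/2}$, which in fixed dimension requires noise-free data. For bounded $n$ it is $d^{-1/5}$, although a positive fraction of the stocks never trade.

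**Remark 2 (The sparse regime).** The term $(n^2d)^{-1/5}$ in the lower bound uses rough loadings, an irregular drift and a time-varying noise variance. We do not determine the sparse rate in classes that exclude these features. The last part of Theorem 2 shows that smooth loadings alone do not restore the rate $N^{-1/4}$ when $d\gg n^7$.

**Remark 3 (Unknown intensities).** If $n$ exceeds a large multiple of $\log N$, the rates in Theorem 1 are attainable without knowing the $n_i$. Condition on the trade counts $\mathsf N_i$, draw $\mathsf N_i'\sim\mathrm{Poisson}(\mathsf N_i/2)$, and retain $\min(\mathsf N_i,\mathsf N_i')$ randomly chosen trades of stock $i$. By Poisson tail bounds, outside an event of probability $O(N^{-2})$ the retained data coincide with a sample having the known intensities $\mathsf N_i/4\in[n/(4K),Kn]$.

### 4.2. The Central Limit Theorem

The effective noise variance of the $j$th eigenportfolio is

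$$\chi_t=\sum_i(v_t^i\omega_t^i)^2\,n/n_i .$$

**Assumption 3 (Itô loadings and convergence).**

(i) $(\mathcal G_t)$ and $F$ do not depend on $(n,d)$.

(ii) Each entry of $B$ has differential $\tilde\mu_t\,dt+\tilde\sigma_t^\top dF_t+d\tilde M_t$. Here $\tilde M$ is a square integrable $(\mathcal G_t)$-martingale orthogonal to $F$, and $\tilde\mu_t,\tilde\sigma_t$ are adapted with $L^p$ norms at most $K_p$.

(iii) The entries of $\mu$, $\omega$ and $\tilde\sigma$ satisfy the first bound in (1).

(iv) For each $t\in[0,1]$, $\lambda_t\to\lambda_t^\infty$ and $\chi_t\to\chi_t^\infty$ in probability.

**Theorem 3 (Feasible CLT).** Let Assumptions 1–3 hold, with $k_0$ as in Theorem 1. Suppose $d\to\infty$ and $d/n^3\to0$, and choose $\rho\to0$, for instance $\rho=\rho_0$. Then $N^{1/4}(\hat\Lambda-\Lambda)$ converges $\mathcal G$-stably to a centered mixed normal variable with variance $\theta\int_0^1\mathfrak v_t\,dt$, where

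$$\mathfrak v_t=2(\lambda_t^\infty+\psi_t)^2+\frac4{\pi^2}(\lambda_t^\infty-\psi_t)^2,\qquad\psi_t=\frac{\pi^2\chi_t^\infty}{4\theta^2}.$$

Moreover, $(\hat\Lambda-\Lambda)/\widehat{\mathrm{AVAR}}^{1/2}$ converges in law to the standard normal distribution.

*Proof.* See Appendix E. □

**Remark 4 (The constant).** For constant $\lambda$ and $\chi$, the best $\theta$ gives a variance of about $10.1\lambda^{3/2}\chi^{1/2}$. The efficiency bound for $N$ equidistant observations of a single Brownian motion with Gaussian noise is $8\lambda^{3/2}\chi^{1/2}$ (Gloter and Jacod 2001). We do not claim efficiency.

## Appendix A. Moment Bounds

### A.1. Conventions

Fix $\tau$ and write $b_t=B_t/\sqrt d$. Let $\mathcal F_t$ be generated by $\mathcal G_t$, together with $W$ and the marked trades up to time $t$. Let $\mathcal H_t=\mathcal G\vee\mathcal F_t$.

Constants in $\lesssim$ and $\asymp$ depend only on $q,K,(K_p),\theta,k_0$. For random $\xi$, the notation $\xi=O(\gamma)$ means that for every $p$, $\|\xi\|_p\lesssim\gamma$ uniformly in all indices, provided $k_0$ exceeds a threshold depending on $(p,q)$. The constant may depend on $p$.

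Such bounds multiply, by Hölder's inequality. Only finitely many $p$ are needed, so one $k_0$ serves throughout. We take $d_0$ large enough that $l_*\ge1$, $5L\le1$, and all scales used are at least $\delta$.

Since $L\le N^{-1/20}$, Markov's inequality gives, for each fixed $x>0$,

$$\xi=O(\sqrt L)\quad\Longrightarrow\quad P(|\xi|>x)\lesssim N^{-2}.\tag{4}$$

### A.2. The Time Scales

Define

$$\varsigma_\ell=1+\frac1{\sqrt n\,\ell},\qquad u=\varsigma_{L^2},\qquad\sigma_H^2=\frac1{nH\ell(H)}\asymp\frac1{nH^2}+\frac1{\sqrt nH},\qquad\epsilon_l=\sqrt{H_l}+\frac{\sigma_{H_l}\varsigma_{\ell_l}}{\sqrt d}.$$

**Lemma 1.**

(a) $r\le\rho^4$ and $u^2\asymp Nr^4$. For $\ell\ge\delta$, $u\varsigma_\ell\lesssim\sqrt d$. In the sparse case, $u^2/d\lesssim r^3$ and $u^2/\sqrt d\asymp r^{3/2}$.

(b) $(u^2\sigma_h^2+\sigma_h^4)/d\lesssim h$.

(c) $\sum_{l=0}^{l_*}\sqrt{\ell_l}\,\epsilon_l\lesssim\sqrt\rho\,r$. In particular, $\epsilon_l\lesssim1$.

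*Proof.* We always have $r\le d^{-1/5}$, $\sqrt n\,r^2\le d^{-2/5}$ and $\rho\ge d^{-1/24}$. In the dense case, $u=2$ and $\rho\ge n^{-1/16}$. In the sparse case, $u^2\asymp1/(nr)$, $\rho=1$ and $n^2dr^5=1$. These facts give (a).

Next, $n^2dh^5\gtrsim1$. This is clear in the sparse case. In the dense case, $(n^2dh^5)^{-1}\asymp(d/n^3)^{1/4}\rho^{-5}\le\rho$. Therefore

$$\frac{u^2\sigma_h^2+\sigma_h^4}{dh}\lesssim\frac r{\rho^3}+\frac{\sqrt n\,r^2}{\rho^2}+\frac1{n^2dh^5}\lesssim1,$$

which is (b).

For (c), use (b) and $n^2dh^5\gtrsim1$ to obtain

$$\ell_l\epsilon_l^2\lesssim\ell_lH_l+\frac{\ell_l\sigma_h^2}d+\frac{\sigma_{H_l}^2}{N\ell_l}\lesssim2^{-l}h^2+\frac{2^l}{N\sqrt n\,h^2}+\frac{8^l\sigma_L^2}{Nh}.$$

The three sequences on the right are geometric. The first contributes order $h$ to the sum in (c). Since $8^{l_*}\asymp\rho/r$, the last two, evaluated at $l_*$ and divided by $r^2$, are of order

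$$u^{-2}\big\{n^{-1/2}\rho^{-5/3}r^{-1/3}+\sigma_L^2\big\}.$$

In the dense case this is $\lesssim n^{-1/6}\rho^{-5/3}+n^{-1/4}\lesssim\rho$. In the sparse case it is $\lesssim\sqrt n\,r^{2/3}+r^{1/2}\lesssim1=\rho$. The last claim follows from $\ell_l\ge\delta$. □

### A.3. Returns and Bilinear Forms

Let $m_i=1+|\kappa^i|+\sup_t|X^i_t|+\sup_t|\omega^i_t|$, so that $m_i=O(1)$. Define the random norm

$$|x|_\star=\Big(\sum_im_i^2x_i^2\Big)^{1/2}+(n\delta)^{-1/2}\max_im_i|x_i|.$$

We use two terms for random vectors in $\mathbb R^d$, and apply them to $d\times q$ matrices column by column.

- A vector $z$ is *flat of order $\gamma$* if all its entries are $O(\gamma/\sqrt d)$. This holds in particular if $|z|=O(\gamma/\sqrt d)$.
- A vector $x$ has *type $(\gamma,\sigma)$* if $|x|_\star=O(\sigma)$, and $x^\top z=O(\gamma)$ for every $\mathcal G$-measurable $z$ that is flat of order one.

The maximum of $d$ variables that are $O(1)$ is $O(d^{1/20})$, and $(N\delta)^{-1/2}\lesssim r\le d^{-1/5}$. Hence a flat vector of order $\gamma$ has type $(\gamma,\gamma)$.

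Consider a window $J\subset[\tau-4L,1]$ and a scale $\ell\in[\delta,H]$. Write

$$y_a=\bar y_a+e_a,\qquad\bar y_a=(d\ell)^{-1/2}\int\phi_a(t)\,(\mu_t\,dt+B_t\,dF_t).$$

The vector $\bar y_a$ is $\mathcal G$-measurable and flat of order one.

**Lemma 2.** We have $|e_a|_\star=O(\varsigma_\ell)$. If $\ell\ge n^{-1/2}$, then $e_a$ is flat of order one. If $|x|_\star=O(\sigma)$ and $x$ is $\mathcal H_t$-measurable, where $t$ is the left end of the support of $\phi_a$, then $x^\top e_a=O(\sigma\varsigma_\ell/\sqrt d)$.

*Proof.* Integration by parts gives

$$e_a=(d\ell)^{-1/2}\int\phi_a\,s^{1/2}dW+\nu,$$

where $\nu$ is (2) minus its Poisson compensator. Given $\mathcal H_t$, the first part is centered Gaussian, with covariance of spectral norm $\lesssim1/d$. It satisfies all three claims.

For $\nu$, let $E'$ denote expectation given $\mathcal G$, $W$ and the trades before $t$. We use the Bichteler–Jacod inequality (Marinelli and Röckner 2014). It states that a compensated Poisson integral, with Euclidean-valued integrand $\varphi$ and intensity measure $\mathfrak m$, has $p$th moment at most a multiple of

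$$\Big(\int|\varphi|^2d\mathfrak m\Big)^{p/2}+\int|\varphi|^pd\mathfrak m,$$

where the multiple depends only on $p\ge2$.

Put $\upsilon=1/(\sqrt N\ell)$. Coordinate $i$ has $\lesssim n\ell$ expected jumps, each of size $\lesssim\upsilon(n\ell)^{-1/2}m_i(1+|\varepsilon|)$. Since $\ell\ge\delta$,

$$E'|x^\top\nu|^p\lesssim\upsilon^p\Big\{\Big(\sum_im_i^2x_i^2\Big)^{p/2}+(n\ell)^{1-p/2}\sum_im_i^p|x_i|^p\Big\}\lesssim\upsilon^p|x|_\star^p.$$

This proves the third claim. The same inequality gives $\nu_i=O(\upsilon\{1+(n\ell)^{-1/2}\})$, which proves the second.

Applied to the vector $(m_i\nu_i)$, and using $N\ell\gtrsim1$, the inequality gives $(\sum m_i^2\nu_i^2)^{1/2}=O(\upsilon\sqrt d)$. The other part of $|\nu|_\star$ is

$$O\Big(\upsilon\sqrt d\;d^{1/20}\big\{(N\delta)^{-1/2}+(n^2d\delta\ell)^{-1/2}\big\}\Big)=O(\upsilon\sqrt d),$$

because the expression in braces is $\lesssim\sqrt r\le d^{-1/10}$. Finally, $\upsilon\sqrt d\le\varsigma_\ell$. □

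Put $\bar s=H^{-1}\int w_Js_t\,dt$, and decompose

$$\hat C=C^\circ+\Xi,\qquad C^\circ=\frac\ell H\sum_a\bar y_a\bar y_a^\top+\frac{\bar s}d.$$

As a device for the proof, assign each trade to one of two halves by a fair coin. Form $y_a'=\bar y_a+e_a'$ and $y_a''=\bar y_a+e_a''$ from the two halves, using intensities $n_i/2$. Lemma 2 applies to each half.

Averaging $y_a'y_a''^\top$ over the coins gives $y_ay_a^\top-D_a$. Hence $\Xi$ is the coin average of

$$\frac\ell H\sum_a\Big(\bar y_ae_a''^\top+e_a'\bar y_a^\top+e_a'e_a''^\top-\frac1{d\ell}\int\phi_a^2s_t\,dt\Big).\tag{5}$$

By Jensen's inequality, moment bounds for (5) carry over to $\Xi$. The two halves are independent Poisson processes. So, for even and odd $a$ separately, the summands are martingale differences for $(\mathcal H_t)$, with the coins included among the marks. There are $\asymp H/\ell$ summands.

**Lemma 3.** Let $t_0=\min J$. For $i=1,2$, let $x_i$ have type $(\gamma_i,\sigma_i)$ and be free of the coins. Put $\eta_i=\sigma_i\varsigma_\ell/\sqrt d$.

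(a) If $x_1,x_2$ are $\mathcal H_{t_0}$-measurable, then $x_1^\top\Xi x_2$ is centered given $\mathcal H_{t_0}$, and

$$x_1^\top\Xi x_2=O\big(\sqrt{\ell/H}\,\{\gamma_1\eta_2+\eta_1\gamma_2+\eta_1\eta_2\}\big).$$

(b) If $x_1,x_2$ are $\mathcal F_{t_0}$-measurable, then

$$x_1^\top(\hat C-\bar C)x_2=O\big(\sqrt{\ell/H}\,(\gamma_1+\eta_1)(\gamma_2+\eta_2)\big),$$

and its conditional mean given $\mathcal F_{t_0}$ is $O(\sqrt\ell\,\gamma_1\gamma_2)$.

*Proof.* For (a), apply Lemma 2 and Burkholder's inequality to (5).

For (b), note that $x_i^\top b_t$ and $x_i^\top\mu_t/\sqrt d$ are $O(\gamma_i)$. Consider

$$(x_1^\top\bar y_a)(x_2^\top\bar y_a)-\ell^{-1}\int\phi_a^2\,x_1^\top b_tb_t^\top x_2\,dt .$$

By Itô's formula, this is an $(\mathcal F_t)$-martingale increment of size $O(\gamma_1\gamma_2)$, plus drift terms of size $O(\sqrt\ell\gamma_1\gamma_2)$. Sum over even and odd $a$, and add (a). □

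## Appendix B. The Anchor and the Pilots

Write $b=b_\tau$ and $C=C_\tau$. Let $V$ hold the $q$ leading orthonormal eigenvectors of $C$, and let $\Pi=VV^\top$. Call a $q\times q$ matrix *well conditioned* if its singular values lie in a fixed compact subset of $(0,\infty)$.

The identities $C=bb^\top+s_\tau/d$ and $V=CV(V^\top CV)^{-1}$ show that $V$ is flat of order one. Also $\|(I-\Pi)bb^\top\|\le2K/d$, so

$$|(I-\Pi)b|\lesssim1/d,\tag{6}$$

and $V^\top b$ is well conditioned.

Take a window within distance $\lesssim H$ of $\tau$, and put $\alpha_a=\ell^{-1/2}\int\phi_a\,dF$. Freeze $b_t$ at the left end of the support of $\phi_a$, and then compare this value with $b$. By (1),

$$\bar y_a=b\alpha_a+z_a,\qquad\mathcal W:=\frac\ell H\sum_a\alpha_a\alpha_a^\top=I+O(\sqrt{\ell/H}),\tag{7}$$

where $z_a$ is $\mathcal G$-measurable and flat of order $\sqrt H$.

**Lemma 4 (The anchor).** Replace $U$ by $V$ on a suitable event in $\mathcal H_{\tau-2L}\cap\mathcal F_\tau$ of probability $\lesssim N^{-2}$. Then $U$ has type $(1,u)$, and $U^\top V$ and $U^\top b$ are well conditioned. In the dense case, $(I-\Pi)U=O(n^{-1/8})$.

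*Proof. Dense case.* Here $\ell=n^{-1/2}$ and $\ell/H=L$, so the returns are flat of order one. The martingale argument of Lemma 3, applied entry by entry, shows that the entries of $\hat C-\bar C$ are $O(\sqrt L/d)$. With (1), this gives $\hat C-C=O(\sqrt L)=O(n^{-1/8})$.

By (4), we may discard the event that $|\hat C-C|$ exceeds a small constant. The Davis–Kahan theorem then gives the bound on $(I-\Pi)U$ and the conditioning of $U^\top V$. Each row of $\hat C$ has norm $O(d^{-1/2})$, so $U=\hat CU(U^\top\hat CU)^{-1}$ is flat of order one.

*Sparse case.* By Lemma 2, each $y_a$ has type $(1,u)$. There are $\asymp1/L$ of them, and $\mathbf O$ has unit columns. By the Cauchy–Schwarz inequality, $U$ has type $(1,u)$.

For $|a-a'|\ge2$, Lemmas 1(a) and 2 give $y_a^\top y_{a'}=\bar y_a^\top\bar y_{a'}+O(r^{3/2})$. They also give $V^\top y_a=V^\top\bar y_a+O(r^{3/2})$. By (6) and (7), $(I-\Pi)\bar y_a=O(\sqrt L)$.

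The entries of $\Gamma-\mathbf Y^\top\Pi\mathbf Y$ are therefore $O(L^2)$ off the deleted band and $O(L)$ on it. Hence

$$\Gamma=\mathbf Y^\top\Pi\mathbf Y+O(\sqrt L),\qquad V^\top\mathbf Y\mathbf Y^\top V=V^\top CV+O(\sqrt L),$$

where the second relation uses (7).

The matrices $\mathbf Y^\top\Pi\mathbf Y$ and $V^\top\mathbf Y\mathbf Y^\top V$ have the same nonzero eigenvalues. Weyl's inequality thus gives

$$U^\top\Pi U=\mathbf O^\top\Gamma\mathbf O+O(\sqrt L)=V^\top CV+O(\sqrt L).$$

By (4), we may discard the event that the last error exceeds $1/(2K)$ or that $|U|>\sqrt d$. Then $U^\top V$ is well conditioned.

In both cases, (6) gives $|U^\top b-U^\top VV^\top b|\lesssim d^{-1/2}$. So $U^\top b$ is well conditioned. □

From now on $U$ is the modified anchor. Put

$$\beta=V(U^\top V)^{-1},\qquad Q=I-\beta U^\top.$$

Then $\beta$ is flat of order one and $QV=0$.

**Lemma 5 (The pilots).** For a pilot window $J$ of half-length $H$, write $\tilde\beta(J)=\beta+\Delta$. Set $\Delta=0$ on a suitable event in $\mathcal F_{\max J}$ of probability $\lesssim N^{-2}$. Then:

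(a) $\Delta$ has type $(\sqrt H,\ \sqrt H+\sigma_H)$.

(b) For $J_1$ and $J_2$, we have $\Delta_1^\top\Delta_2=\mathcal N+O(h)$, where $\mathcal N=O(\sqrt h)$ and $E(\mathcal N\mid\mathcal H_\tau)=0$.

*Proof.* Let $\ell=\ell(H)$, so that $\sqrt{\ell/H}\,\varsigma_\ell\asymp\sigma_H\le\sigma_h$. With $S=U^\top\hat CU$, we have $\Delta=\mathcal ES^{-1}$, where

$$\mathcal E=Q\hat CU=R+\Xi U-\beta\,U^\top\Xi U,\qquad R=QC^\circ U.\tag{8}$$

*Step 1: the noise.* Let $z$ be $\mathcal H_{\tau-2L}$-measurable and flat of order one. Lemmas 1 and 3(a) give

$$z^\top\Xi U=O(\sqrt h),\qquad U^\top\Xi U=O(\sqrt h).\tag{9}$$

We also claim that $|\Xi U|_\star=O(\sigma_H)$. Multiply (5) by $U$, and note that $\bar y_a^\top U$ and $e_a''^\top U$ are $O(1)$. If $\ell=H/k_0$, there are boundedly many summands, and each has $\star$-norm $O(\varsigma_\ell)=O(\sigma_H)$. If $\ell=n^{-1/2}$, each summand is flat of order one. Burkholder's inequality in each coordinate then makes $\Xi U$ flat of order $\sqrt{\ell/H}=\sigma_H$.

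Thus $\Xi U$ has type $(\sqrt h,\sigma_H)$.

*Step 2: $R$ is flat of order $\sqrt H$.* By (7),

$$C^\circ=b\mathcal Wb^\top+\bar s/d+T,$$

where $TU$ is flat of order $\sqrt H$ and $U^\top TU=O(\sqrt H)$. Since $Q\Pi=0$,

$$R=QTU+Q(I-\Pi)b\,(\mathcal W-I)\,b^\top U+Qx,\qquad x=(I-\Pi)CU+\frac{(\bar s-s_\tau)U}d.$$

The first term is flat of order $\sqrt H$. By (6), $(I-\Pi)b$ is $\mathcal G$-measurable and flat of order $d^{-1/2}$. The second term is therefore flat of order $\sqrt{\ell/(Hd)}\lesssim\sigma_h/\sqrt d\lesssim\sqrt h$.

For the third term, there are two cases. In the dense case, $\|Q\|\lesssim1$ and

$$|x|=O\big(n^{-1/8}/d+\sqrt{H/d}\big)=O\big(\sqrt{H/d}\big),$$

because $n^{-1/4}/d\lesssim h$. In the sparse case, $|x|=O(u/d)$. Then $Qx=x-\beta U^\top x$ is flat of order $u/\sqrt d+u^2/d\lesssim r^{3/2}\lesssim\sqrt H$.

*Step 3: the inverse.* Steps 1 and 2 give $S=S^0+O(\sqrt H)$, where

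$$S^0=U^\top b\,\mathcal W\,b^\top U+U^\top\bar sU/d.$$

Since $U^\top b$ is well conditioned, $\|(S^0)^{-1}\|\lesssim\|\mathcal W^{-1}\|$.

In $\mathcal W$, keep only the even $a$ for which $\phi_a$ is supported in the middle half of $J$. These $\alpha_a$ are independent centered Gaussian vectors, with covariances that are multiples of $I$ and at least $I/2$. So $\mathcal W$ dominates a constant multiple of a standard sample covariance matrix based on at least $k_0/4$ observations.

Such a matrix has an inverse that is bounded in $L^p$, uniformly once the sample size exceeds a threshold depending on $(p,q)$. For one sample size this follows from the Wishart density. For larger sizes it follows by grouping and the convexity of $1/\lambda_{\min}$. Hence $(S^0)^{-1}=O(1)$.

Let $\mathcal A$ be the event $\|(S^0)^{-1}\|\,|S-S^0|\le1/2$. By (4), its complement has probability $\lesssim N^{-2}$. The Neumann series, and the bound $1_{\mathcal A^c}\le2\|(S^0)^{-1}\|\,|S-S^0|$, give

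$$S^{-1}1_{\mathcal A}=(S^0)^{-1}+O(\sqrt H).\tag{10}$$

Set $\Delta=0$ off $\mathcal A$. Then (a) follows from (8)–(10).

*Step 4: the product.* The matrices $R_1$, $R_2$ and $\beta$ are flat and $\mathcal H_{\tau-2L}$-measurable. By (8) and (9),

$$\mathcal E_1^\top\mathcal E_2=\mathcal N_0+O(h),\qquad\mathcal N_0=(\Xi_1U)^\top\Xi_2U.$$

The matrix $\Xi_1U$ is known at the start of $J_2$ and has type $(\sqrt h,\sigma_h)$. By Lemmas 3(a) and 1(b), $\mathcal N_0$ is centered given $\mathcal H_\tau$, and

$$\mathcal N_0=O(h+\sigma_h^2/\sqrt d)=O(\sqrt h).$$

Both $S_1^0$ and $S_2^0$ are $\mathcal H_\tau$-measurable. By (10), part (b) holds with $\mathcal N=(S_1^0)^{-1}\mathcal N_0(S_2^0)^{-1}$. □

## Appendix C. Proof of Theorem 1

For each $m$, the modifications in Lemmas 4 and 5 change the bounded variable $\hat\lambda_m$ with probability $\lesssim N^{-2}\log N$. This is negligible here and in Appendix E, so we use the modified quantities.

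If each $\xi_m$ is $\mathcal F_{(m+8)h}$-measurable, then splitting $m$ into residue classes modulo 8 gives

$$\Big\|h\sum_m\xi_m\Big\|_2\lesssim\max_m\|E(\xi_m\mid\mathcal F_{mh})\|_2+\sqrt h\,\max_m\|\xi_m\|_2.\tag{11}$$

We say that a term *contributes* $\gamma$ if the right side is $\lesssim\gamma$.

*Step 1: the ladder.* Write $\bar C_k=\bar C(J_k)$. In (3), subtract $\bar C_k$ from every $\hat C$, and write every pilot as $\beta+\Delta$. The terms without $\Delta$ telescope, so

$$M_k=\operatorname{sym}(\tilde\beta_1^\top\bar C_k\tilde\beta_2)+Z_k,\qquad Z_k=\beta^\top\{\hat C(J_k,\delta)-\bar C_k\}\beta+Z_k'.$$

At each level $l=0,\dots,l_*$, the remainder $Z_k'$ contains boundedly many forms $x^\top\{\hat C(J_k,\ell)-\bar C_k\}\Delta$ and their transposes. Here $\ell\asymp\ell_l$, the matrix $\Delta$ is the error of a pilot with half-length $H_l$, and $x$ is $\beta$ or another such error.

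By Lemmas 3(b) and 5(a), each form is $O(\sqrt{\ell_l/h}\,\epsilon_l)$. Its conditional mean is $O(\sqrt{\ell_lH_l})=O(2^{-l/2}h)$. Lemma 1(c) now gives

$$Z_k'=O\big(r\sqrt{\rho/h}\big),\qquad E(Z_k'\mid\mathcal F_{\min J_k})=O(h).\tag{12}$$

Applying Lemma 3(b) to the leading term as well,

$$Z_k=O(r/\sqrt h),\qquad E(Z_k\mid\mathcal F_{\min J_k})=O(r).\tag{13}$$

*Step 2: the pilots enter at second order.* Put

$$\Theta=(\beta^\top C\beta,\ \beta^\top\beta),\qquad A_k=\big(\operatorname{sym}(\tilde\beta_1^\top\bar C_k\tilde\beta_2),\ G\big)-\Theta.$$

By (1), $(\bar C_k-C)V$ is $\mathcal G$-measurable and flat of order $\sqrt h$. Thus $\Delta_i^\top(\bar C_k-C)\beta=O(h)$ for $i=1,2$. Also, by Lemma 1(b),

$$\Delta_1^\top\bar C_k\Delta_2=O\big(h+(h+\sigma_h^2)/d\big)=O(h).$$

With $\Delta_+=\Delta_1+\Delta_2$, Lemma 5 gives

$$A_k=\Big(\beta^\top(\bar C_k-C)\beta+\operatorname{sym}(\beta^\top C\Delta_+),\ \operatorname{sym}(\beta^\top\Delta_++\mathcal N)\Big)+O(h)=O(\sqrt h).\tag{14}$$

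At $\Theta$, the roots defining $f$ are the $q$ leading eigenvalues of $C$. They are separated, and $\beta^\top\beta$ is well conditioned. So $f(\Theta)=\lambda_\tau$, and $f$ has bounded derivatives up to order three on a ball of fixed radius around $\Theta$. Its derivative at $\Theta$ is

$$\nabla f[(\dot M,\dot G)]=\vartheta^\top(\dot M-\lambda_\tau\dot G)\vartheta,\qquad\text{where }\beta\vartheta=v_\tau .$$

Because $v_\tau^\top(C-\lambda_\tau I)=0$, the terms containing $\Delta_+$ cancel in $\nabla f[A_k]$. The eigenvalue gap also gives $\lambda_t=\lambda_\tau+v_\tau^\top(C_t-C)v_\tau+O(h)$ for $t\in J_k$. Writing $\bar\lambda_k=h^{-1}\int w_{J_k}\lambda_t\,dt$, we obtain

$$\lambda_\tau+\nabla f[A_k]=\bar\lambda_k-\lambda_\tau\vartheta^\top\mathcal N\vartheta+O(h).\tag{15}$$

By Lemma 5(b), the last two terms contribute $h$.

*Step 3: the jackknife.* Identify $Z_k$ with the pair $(Z_k,0)$. Since $f$ is bounded, its second-order Taylor expansion at $\Theta$ has a cubic remainder bound everywhere. The squares cancel in $\hat\lambda_m$, which leaves

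$$\hat\lambda_m=\lambda_\tau+\frac12\sum_{k=3}^4\nabla f[A_k+Z_k]+\frac12\nabla^2f[A_3+Z_3,\ A_4+Z_4]+O(r^3h^{-3/2}).$$

The derivatives are bounded and $\mathcal F_\tau$-measurable. We bound the nonlinear terms in turn.

- The cubic remainder is $O(\sqrt\rho\,r)$, because $r\le\rho^4$.
- The term $\nabla^2f[A_3,A_4]$ is $O(h)$.
- Since $A_3+Z_3$ is known at the start of $J_4$, (13) shows that $\nabla^2f[A_3+Z_3,Z_4]$ contributes $r^2/\sqrt h\lesssim\sqrt\rho\,r$.
- The remaining term $\Phi_m=\nabla^2f[Z_3,A_4]$ is $O(r)$.

For each $k$, the weights $w_{J_k}$ sum over $m$ to one, except within distance $9h$ of the ends of $[0,1]$. Hence $h\sum_m\bar\lambda_k=\Lambda+O(h)$.

Put $\zeta_{m,k}=v_\tau^\top\{\hat C(J_k,\delta)-\bar C_k\}v_\tau$. Combining these bounds with (12) and (15),

$$\Big\|\hat\Lambda-\Lambda-\frac h2\sum_m(\zeta_{m,3}+\zeta_{m,4}+\Phi_m)\Big\|_2\lesssim\sqrt\rho\,r.\tag{16}$$

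By Lemma 3(b), the $\zeta_{m,k}$ contribute $r$, and so does $\Phi_m$. This proves the first bound of the theorem.

For the second, $|f(\Theta')-f(\Theta)|\lesssim|\Theta'-\Theta|$ for all $\Theta'$. By (13) and (14),

$$\hat\lambda_m-\lambda_\tau=O(\sqrt h+r/\sqrt h)=O(\sqrt{r/\rho}).\qquad\square$$

## Appendix D. Proof of Theorem 2

We use Le Cam's two-point argument. It suffices to find two models whose data have small Kullback–Leibler divergence, and whose targets lie, with probability close to one, in two sets separated by the claimed rate. Revealing further variables can only increase the divergence.

For two normal laws with the same mean, the sum of the two divergences is

$$\tfrac12\operatorname{tr}\big\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big\}.\tag{17}$$

Take $n_i=n$, $s=I$, Gaussian marks, and $X,F,W$ equal to zero at time $-1$. Divide the stocks into $q$ nearly equal groups. Let column $k$ of $B^0$ be constant on group $k$ and zero elsewhere, with $B^{0\top}B^0/d=\operatorname{diag}(q,\dots,1)$.

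### D.1. The Term $N^{-1/4}$

Take $\mu=0$ and $\omega=1$. Compare $B^0$ with the matrix obtained by multiplying its $j$th column by $\sqrt{1+\epsilon}$. The targets differ by at least $\epsilon$.

Reveal the trade times, $W$, and the other factors. The two covariance matrices of the data are then $I+\Sigma$ and $I+(1+\epsilon)\Sigma$, where $\Sigma$ comes from factor $j$. If $x_1,x_2,\dots$ are the eigenvalues of $\Sigma$, then (17) is at most $\epsilon^2\sum_i\min(1,x_i)$.

Split $F^j$ into its linear interpolation on $k$ equal intervals and the independent Brownian bridges. This writes $\Sigma$ as a matrix of rank at most $k$, plus a nonnegative definite matrix of expected trace $\lesssim N/k$. By Weyl's inequality,

$$E\sum_i\min(1,x_i)\lesssim k+N/k.$$

With $k=\lceil\sqrt N\rceil$, the divergence is $\lesssim\epsilon^2\sqrt N$. Take $\epsilon$ to be a small multiple of $N^{-1/4}$. This proves both statements of the theorem in the dense case.

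### D.2. The Second Term

Let $d>n^3$. We add small random loadings, together with a drift that quickly erases their effect on prices.

Take $0<\epsilon\le H\le1$ with $1/H$ an integer. For $0\le m<1/H$, let $\varphi_m(t)=\sin\{\pi(t/H-m)\}$ on $[mH,(m+1)H]$, and zero elsewhere. Put

$$\Psi_t=\int_0^te^{-(t-t')/\epsilon}\,dF^j_{t'}\quad(t\ge0),\qquad \Psi_t=0\quad(t<0).$$

Then $\Psi_t=O(\sqrt\epsilon)$. Let $\xi_{im}$ be iid standard normal and $\mathcal G_{-1}$-measurable. The two models are

$$\begin{aligned}P_0:&\quad X^i_t=(B^0F_t)^i+W^i_t,&&(\omega^i_t)^2=1+\epsilon\Psi_t^2\sum_m\varphi_m(t)^2;\\ P_1:&\quad X^i_t=(B^0F_t)^i+W^i_t+\sqrt\epsilon\,\Psi_t\sum_m\xi_{im}\varphi_m(t),&&\ \omega^i_t=1.\end{aligned}$$

*The divergence.* Reveal $F$ and the trade times. In both models the stocks are then independent and Gaussian, with the same means and with covariance matrices at least $I$. The variances also agree.

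For two distinct trades of one stock, at times $t$ and $t'$, the covariances differ by $\epsilon\Psi_t\Psi_{t'}\sum_m\varphi_m(t)\varphi_m(t')$. By (17) and the second factorial moment of the Poisson process, the divergence is at most

$$\frac{dn^2\epsilon^2}2\iint E(\Psi_t^2\Psi_{t'}^2)\sum_m\varphi_m(t)^2\varphi_m(t')^2\,dt\,dt'\lesssim n^2d\,\epsilon^4H.$$

For the first statement of the theorem, let $\epsilon$ be a small multiple of $(n^2d)^{-1/5}$ and let $H=1/\lfloor1/\epsilon\rfloor$. For the second, let $\epsilon$ be a small multiple of $(n^2d)^{-2/9}$ and let $H=1/\lfloor\epsilon^{-1/2}\rfloor$. In both cases the divergence is small. Since $n^2d\le d^{5/3}$, we also have $H\ge\epsilon\gtrsim d^{-10/27}$.

*Assumption 2.* Under $P_1$, Itô's formula gives

$$B^{ij}_t-B^{0,ij}=\sqrt\epsilon\sum_m\xi_{im}\varphi_m(t),\qquad\mu^i_t=\sqrt\epsilon\,\Psi_t\sum_m\xi_{im}\{\varphi_m'(t)-\varphi_m(t)/\epsilon\}.$$

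Since $H\ge\epsilon$, the loadings satisfy (1), and the drift has $L^p$ norm at most a fixed multiple of $p$. When $H\ge\sqrt\epsilon$, the derivative of the loading on interval $m$ is at most $\pi|\xi_{im}|$. Under $P_0$, the bound $\sup|\Psi|\le4\sup|F^j|$ controls $\omega$.

*Assumption 1 and the separation.* Let $\xi_m=(\xi_{im})_{i\le d}$. Consider the event that, for all $m$,

$$\big||\xi_m|^2/d-1\big|+|B^{0\top}\xi_m|/d\le d^{-1/4}.$$

By Chebyshev's inequality, it fails with probability $\lesssim H^{-1}d^{-1/2}$, which tends to zero as $d\to\infty$. Set all $\xi_{im}=0$ when it fails. This changes $P_1$ by a vanishing amount in total variation.

On the event, $B_t^\top B_t/d$ equals $\operatorname{diag}(q,\dots,1)$ with $\epsilon\sum_m\varphi_m(t)^2$ added to entry $(j,j)$, up to an error $\lesssim\sqrt\epsilon\,d^{-1/4}=o(\epsilon)$. So Assumption 1 holds. On the same event, $\Lambda$ exceeds its value under $P_0$ by $\epsilon/2+o(\epsilon)$. Together with D.1, this proves the theorem. □

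## Appendix E. Proof of Theorem 3

We are in the dense case, so $\delta=\theta N^{-1/2}$. By (16), it suffices to study $\Phi_m$ and $\zeta_{m,k}$.

*Step 1: $\Phi_m$ contributes $o(r)$.* Since $\Phi_m=O(r)$, by (11) we need only bound its conditional mean given $\mathcal F_\tau$.

In (14), the terms containing $\Delta_+$ and $\mathcal N$ are known at the start of $J_3$. By (13), they and the $O(h)$ remainder give a conditional mean of $O(r\sqrt h)$. It remains to pair $Z_3$ with $\beta^\top(\bar C_4-C)\beta$.

Let $\Xi$ and $\mathcal W$ refer to $(J_3,\delta)$, and let $\bar b=h^{-1}\int w_{J_4}b_t\,dt$. By (1), (12) and the proof of Lemma 3(b),

$$Z_3=\beta^\top\Xi\beta+\beta^\top b\,(\mathcal W-I)\,b^\top\beta+O\big(r\sqrt{\rho/h}\big),$$

$$\beta^\top(\bar C_4-C)\beta=2\operatorname{sym}\{\beta^\top(\bar b-b)b^\top\beta\}+O\big(h+\sqrt{h/d}\big).$$

The products involving the remainders are $o(r)$. The term $\beta^\top\Xi\beta$ is centered given $\mathcal H_\tau$, while the second line is $\mathcal H_\tau$-measurable. Their product therefore has conditional mean zero.

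Each entry of $\mathcal W-I$ has the form $\int_{J_3}\eta_t^\top dF_t$, where $\eta_t=O(\sqrt\delta/h)$ and $E(\eta_t\mid\mathcal G_{t-2\delta})=0$. Let $t'\in J_4$. By Assumption 3, the conditional covariance of this entry with an entry of $B_{t'}-B_\tau$ is

$$E\Big(\int_{J_3}\eta_t^\top(\tilde\sigma_t-\tilde\sigma_{t-2\delta})\,dt\ \Big|\ \mathcal G_\tau\Big)+O(\sqrt{\delta h})=O(\delta+\sqrt{\delta h}).$$

This is $o(r)$, as required.

*Step 2: reduction to one portfolio.* Each $v_t$ is flat of order one. By the Davis–Kahan theorem, $v_t-v_{t'}=O(|t-t'|^{1/2})$ after aligning signs. So $\lambda$ and $\chi$ have increments $O(|t-t'|^{1/2})$, and their convergence holds in every $L^p$, uniformly in $t$.

Let $g_a(t)=g(t/\delta-a)$ and $t_a=(a-1)\delta$. Align the signs of successive $v_{t_a}$, and put

$$p_a=b_{t_a}^\top v_{t_a},\qquad x_a=\delta^{-1/2}p_a^\top\int g_a\,dF,\qquad\nu_a=-\sum_i\frac{v^i_{t_a}}{n_i\sqrt{d\delta}}\sum_kg_a'(t_k^i)\,\omega^i_{t^i_k}\varepsilon_k^i,$$

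$$\Upsilon_a=(x_a+\nu_a)^2-|p_a|^2-E(\nu_a^2\mid\mathcal G).$$

Note that $|p_a|^2=\lambda_{t_a}+O(1/d)$. By definition, $\zeta_{m,k}$ is $\delta/h$ times the sum over $a$ of

$$(v_\tau^\top y_a)^2-v_\tau^\top D_av_\tau-\delta^{-1}\int\phi_a^2\,v_\tau^\top C_tv_\tau\,dt.\tag{18}$$

This variable differs from $w_{J_k}(a\delta)\Upsilon_a$ by $o(1)$ in $L^2$, uniformly. All the terms involved are bounded in every $L^p$, so the following approximations suffice.

- On the support of $g_a$, the window factor in $\phi_a$ varies by $\lesssim\delta/h\to0$. Its derivative is $\lesssim1/h=o(1/\delta)$.
- Replacing $v_\tau$ by $\pm v_{t_a}$, and $b_t$ by $b_{t_a}$, changes the linear forms by $o(1)$. For the noise part, this follows from flatness and the Cauchy–Schwarz inequality.
- The idiosyncratic and drift parts of $v_\tau^\top y_a$ are $O(d^{-1/2})$ and $O(\sqrt\delta)$.
- We have $\|X^i_t-\kappa^i\|_4\to0$ on $J_k$, because $L\to0$ and $nL\to\infty$. So the compensated Poisson sum involving $X^i-\kappa^i$ has vanishing variance.
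- Given $\mathcal G$, $W$ and the earlier trades, $v_\tau^\top D_av_\tau$ has variance $O(1/(N\delta))$ and mean $w_{J_k}(a\delta)E(\nu_a^2\mid\mathcal G)+o(1)$.

Given $\mathcal F_{t_a}$, the variable $\Upsilon_a$ is centered. Freezing the drift at $t_a$, which Assumption 3(iii) permits, shows that (18) has conditional mean $O(\delta)$. Therefore

$$\zeta_{m,k}=\frac\delta h\sum_aw_{J_k}(a\delta)\Upsilon_a+\zeta'_{m,k},\qquad\|\zeta'_{m,k}\|_2=o\big(\sqrt{\delta/h}\big),\qquad E(\zeta'_{m,k}\mid\mathcal F_\tau)=O(\delta).\tag{19}$$

Now sum over $m$ and use (11) and (16). The ends of $[0,1]$ contribute $O(\sqrt{\delta h})$. With sums over the $a$ for which $g_a$ is supported in $[0,1]$, we get

$$N^{1/4}(\hat\Lambda-\Lambda)=\sqrt\theta\,(T_1+T_2)+o_P(1),$$

$$T_1=\sqrt\delta\sum_a(x_a^2-|p_a|^2),\qquad T_2=\sqrt\delta\sum_a\{2x_a\nu_a+\nu_a^2-E(\nu_a^2\mid\mathcal G)\}.$$

*Step 3: the limit.* We treat the signal first and then the noise conditionally, as in Zhang, Mykland, and Aït-Sahalia (2005). The integrals needed are

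$$\int g^2=1,\qquad\int g(x)g(x-1)\,dx=\frac1\pi,\qquad\int g'^2=\frac{\pi^2}4,\qquad\int g'(x)g'(x-1)\,dx=-\frac\pi4.$$

By Itô's formula, $T_1=\int_0^1\eta_t^\top dF_t$, where now

$$\eta_t=2\delta^{-1/2}\sum_ag_a(t)\,p_ap_a^\top\int_{t_a}^tg_a\,dF .$$

We have $\eta_t=O(1)$ and $E(\eta_t\mid\mathcal G_{t-2\delta})=0$. Hence $\int_0^t\eta\to0$ in probability.

On an interior grid cell of length $\delta$, the integral of $|\eta|^2$ has conditional mean $\delta(2+4/\pi^2)\lambda^2+o(\delta)$, given the information one cell earlier. The deviations from these means form two martingale difference sequences of size $O(\delta)$. So

$$\int_0^t|\eta|^2\to(2+4/\pi^2)\int_0^t(\lambda^\infty)^2\quad\text{in probability.}$$

For stochastic integrals against $F$, these two limits, for all $t$, imply stable convergence to a centered mixed normal law whose variance is the limiting bracket (Jacod and Shiryaev 2003, Theorem IX.7.3). This gives the limit of $T_1$.

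Given $\mathcal G$, the summands of $T_2$ are centered and 1-dependent, with fourth moments $O(1)$. Up to $o(1)$, the variable $\nu_a$ has conditional variance $\psi_{t_a}$, and its conditional covariance with $\nu_{a+1}$ is $-\psi_{t_a}/\pi$. Their joint conditional cumulants of orders three and four are $O((N\delta)^{-1/2})$, because $v$ is flat. Thus

$$\operatorname{Var}(T_2\mid\mathcal G)=\delta\sum_a\Big\{4\psi_{t_a}x_a^2-\frac8\pi\psi_{t_a}x_ax_{a+1}+\Big(2+\frac4{\pi^2}\Big)\psi_{t_a}^2\Big\}+o_P(1).$$

By the same martingale argument as above, this converges in probability to

$$\int_0^1\big\{(4-8/\pi^2)\lambda_t^\infty\psi_t+(2+4/\pi^2)\psi_t^2\big\}\,dt.$$

The Lyapunov CLT for 1-dependent arrays now applies conditionally on $\mathcal G$, along almost surely convergent subsequences. So the conditional characteristic function of $T_2$ converges in probability to the normal one with this variance.

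Since $T_1$ is $\mathcal G$-measurable, the two limits combine into a stable limit. The variances add up to $\int_0^1\mathfrak v_t\,dt$.

*Step 4: the standard error.* We have $\sqrt h\asymp\rho\sqrt{\delta/h}$. So (12)–(14) give

$$f(M_3,G)-f(M_4,G)=\zeta_{m,3}-\zeta_{m,4}+o\big(\sqrt{\delta/h}\big)\quad\text{in }L^2.$$

By (19), the moment calculations of Step 3, and $\int g^4=3/4$,

$$\frac h\delta\,E\big\{(\zeta_{m,3}-\zeta_{m,4})^2\mid\mathcal F_\tau\big\}=\frac32\mathfrak v_\tau+o(1)\quad\text{in }L^1,$$

uniformly in $m$. The variables $(h/\delta)(\zeta_{m,3}-\zeta_{m,4})^2$ are $O(1)$. By (11), they may be replaced by their conditional means in the sum over $m$. Therefore

$$\sqrt N\,\widehat{\mathrm{AVAR}}\to\theta\int_0^1\mathfrak v_t\,dt\quad\text{in probability.}$$

The limit is positive and $\mathcal G$-measurable, so stable convergence gives the studentized result. □
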